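\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\def\la{\langle}
\def\ra{\rangle}
\def\R{\mathbb{R}}
\def\Sol{\mathrm{Sol}}
\def\inte{\mathrm{int}\,}
\def\oxi{\bar\xi}
\def\ve{\varepsilon}
\def\ph{\varphi}
\def\h{\hfill$\triangle$\medskip}
\def\pf{\noindent{\bf Proof.} }
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf RECOVERING THE DYNAMICS FROM THE SOLUTIONS\\ OF THE FERMAT-TORRICELLI PROBLEM}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} The generalized Fermat-Torricelli problem
minimizes the total time needed to reach $n$ targets with velocities taken
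from a convex set $F$. We ask whether its solutions for one-point targets
determine $F$ up to a dilation, and how many targets this takes. In a
reflexive space, two sets have the same solutions for all $n$ exactly when
their gauges differ by reweighting the summands of an $\ell^1$-sum. If $F$ is
smooth and uniformly convex and the dimension is at least three, possibly
infinite, then $n$ targets determine $F$ if and only if $n\ge3$ and
$-F\subset(n-1)F$. In particular, a norm of this kind is determined by the
Fermat-Torricelli points of triangles, which settles for such norms the
inverse problem for shortest networks. In the plane, every smooth strictly
convex norm needs exactly five targets. No second derivatives are assumed.}

\section{Introduction and Problem Formulation}

The problem of Fermat and Torricelli asks for a point whose total distance
from three given points is as small as possible. It has since been studied for
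any finite number of points, in normed spaces, and for nonsymmetric distances;
see \cite{jkmr,msw}. Mordukhovich and Nam \cite{mn} replaced the points by
closed sets, and the distance by the time needed to reach a set with
velocities from a convex set $F$, called the dynamics. They pointed out that
the answer changes with $F$: for the targets $(-1,0)$, $(0,1)$, $(1,0)$ it is
$(0,1/\sqrt3)$ when $F$ is the unit disk, and $(0,1)$ when $F=[-1,1]^2$. We
ask how far this dependence goes. {\em Do the optimal solutions determine the
dynamics, and if so, how many targets are needed?}

The closest earlier work concerns shortest networks. Laut and Ovsyannikov
\cite{lo} asked which norms have the same Steiner minimal networks as a given
norm, and they analyzed the Euclidean case. Credit for the Euclidean instances
of our three-point statements (rigidity among norms in dimension at least
three, and its failure in the plane) belongs to them; see also the
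characterization of inner product spaces in \cite{bfs}. Laut \cite{laut} then
proved that the shortest networks of all finite sets distinguish rotund
differentiable norms in the plane. We know of no such theorem for general
smooth norms in higher dimensions, and of none for nonsymmetric dynamics.

There is also a statistical relative. Following Gauss, one can ask whether a
location family is determined by its maximum likelihood estimator
\cite{ag,dls}. We borrow from that theory the idea of turning the optimality
condition into a Cauchy-type equation for gradients, and the threshold
\eqref{main} below has the same form as the minimal sample size found for
univariate families in \cite{dls}. There the gradients fill an interval. Here
they lie on a hypersurface, so different arguments are needed, and the answer
depends on the dimension.\medskip

We now state the problem precisely. Our {\em standing assumption} is that $X$
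is a real reflexive Banach space with $\dim X\ge2$. A {\em dynamics} is a
closed, bounded, convex set $F\subset X$ with $0\in\inte F$. Its gauge is
$\rho_F(x):=\inf\{t\ge0\,|\,x\in tF\}$, so that the minimal time from $x$ to a
point $a$ equals $\rho_F(a-x)$. For $a=(a_1,\ldots,a_n)\in X^n$, with
repetitions allowed, let $\Sol_F(a)$ be the (nonempty) solution set of
\begin{equation}\label{ft}
\mbox{minimize }\;\sum_{i=1}^n\rho_F(a_i-x),\quad x\in X.
\end{equation}
We say that {\em $n$ targets determine $F$} if every dynamics $G$ with
$\Sol_G(a)=\Sol_F(a)$ for all $a\in X^n$ is a positive multiple of $F$.

One-point targets are the essential case, since sets reveal much more. For a
norm, the origin is optimal for the two targets $\{x\}$ and $\R y$ exactly
when $x$ is Birkhoff orthogonal to $y$, and this relation determines the norm
up to a factor \cite{kol}.

Define the {\em asymmetry} of $F$ by
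\[
\alpha(F):=\min\{t>0\,|\,-F\subset tF\}=\sup_{w\ne0}\rho_F(w)/\rho_F(-w)\ge1.
\]
Our main result, Theorem~\ref{thm-main}, states that for smooth and uniformly
convex dynamics in dimension at least three,
\begin{equation}\label{main}
n\mbox{ targets determine }F\iff n\ge\max\{3,\alpha(F)+1\}.
\end{equation}
No smoothness is required of the competing dynamics $G$.

Section~2 collects the tools. In Section~3 we describe all pairs of dynamics,
smooth or not, that have the same solutions for every $n$, and we give two
obstructions to recovery from a fixed number of targets. Section~4 contains
the proof of \eqref{main} and its application to shortest networks. In
Section~5 we show that planar norms need five targets instead of three.

We write $\la\xi,x\ra$ for the pairing of $\xi\in X^*$ with $x\in X$, and
$v^\perp\subset X$ for the kernel of $v\in X^*$. The symbols $\partial$ and
$N(\cdot\,;\cdot)$ denote the subdifferential and normal cone of convex
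analysis. The letter $C$ denotes constants that may change from line to line.

\section{Tools of Convex Analysis}

Let $\sigma_F(\xi):=\sup_{x\in F}\la\xi,x\ra$ and
$F^\circ:=\{\xi\in X^*\,|\,\sigma_F(\xi)\le1\}$. Then $\rho_F$ is the support
function of $F^\circ$, and
\begin{equation}\label{sub}
\partial\rho_F(x)=\{\xi\in F^\circ\,|\,\la\xi,x\ra=\rho_F(x)\}
=\{\xi\in F^\circ\,|\,x\in N(\xi;F^\circ)\}.
\end{equation}
The sum rule gives the familiar optimality condition (cf.\ \cite{jkmr,mn})
\begin{equation}\label{opt}
0\in\Sol_F(a)\iff0\in\partial\rho_F(a_1)+\cdots+\partial\rho_F(a_n).
\end{equation}
Since \eqref{ft} commutes with translations, two solution maps can be compared
by testing only the origin.

We use three standard facts about reflexive spaces; see
\cite[Chapters~2 and~5]{ph}. A continuous convex function is Fr\'echet
differentiable on a dense $G_\delta$ set. It is Fr\'echet differentiable on an
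open set if and only if its subdifferential has a norm continuous selection
there. Every closed, bounded, convex set is the closed convex hull of its
exposed points.

\begin{Definition}{\bf (regular dynamics).}
A dynamics $F$ is {\em regular} if $\rho_F$ and $\sigma_F$ are Fr\'echet
differentiable away from the origin and $\nabla\sigma_F$ is uniformly
continuous on the boundary of $F^\circ$.
\end{Definition}

In finite dimensions this means just that $F$ is smooth and strictly convex.
The unit ball of a uniformly convex space with Fr\'echet differentiable norm
is regular. This covers Hilbert spaces and $L^p$ for $1<p<\infty$.

For a regular dynamics $F$ we abbreviate
\[
\rho:=\rho_F,\quad\sigma:=\sigma_F,\quad K:=F^\circ,\quad S:=\{\sigma=1\},
\quad j:=\nabla\rho,\quad u:=\nabla\sigma.
\]
The set $K$ is strictly convex, and $S$ is a connected $C^1$ hypersurface with
normal $u(\xi)$ at $\xi$. We have $j(u(\xi))=\xi$ on $S$ and
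$u(j(w))=w/\rho(w)$ for $w\ne0$. A pair $\xi,\eta\in S$ is {\em transversal}
if $u(\xi)$ and $u(\eta)$ are linearly independent. At such a pair the
addition map $S\times S\to X^*$ is a submersion. It is therefore open there,
and its nearby fibers have positive dimension when $\dim X\ge3$.

\begin{Lemma}\label{sums}{\bf (sums of boundary points).}
Let $F$ be regular, and let $S_m:=S+\cdots+S$ with $m$ terms.

{\bf (i)} If $m\ge1$ and $\sigma(s)<m+1$, then there is $\eta\in S$ with
$\sigma(s-\eta)<m$, except possibly when $m=1$ and $s-K=K$.

{\bf (ii)} $S_m=mK$ for all $m\ge2$.
\end{Lemma}
\pf The inclusion $s-mK\subset K$ means that
$\la s,w\ra+m\rho(-w)\le\rho(w)$ for all $w$. Adding the inequalities for $w$
and $-w$ shows that this forces $m=1$ and $s-K=K$. In all other cases the
convex set $s-m\,\inte K$ contains a point outside $K$. It also contains
$s/(m+1)\in\inte K$, so it meets $S$. This proves (i). The same argument with
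$s-mK$ gives $(m+1)K=S+mK$ for $m\ge2$. Finally, rotating a chord through an
interior point of $K$ by a half turn in a plane shows that this point is the
midpoint of some chord. Hence $S_2=2K$, and (ii) follows by induction.\h

\begin{Lemma}\label{chord}{\bf (chords with a prescribed vector).}
Let $F$ be regular, and let $0<\sigma(v)<1$. There is a continuous map
$\eta_v\colon v^\perp\setminus\{0\}\to S$ such that
\[
\eta_v(w)-v\in S\quad\mbox{and}\quad\|\eta_v(w)-j(w)\|\le C\|v\|,
\]
where $C$ depends only on $F$.
\end{Lemma}
\pf Put $\zeta:=j(w)$. For $t\in[0,1]$ let $\ell(t)$ be the length of the
interval $\{s\,|\,t\zeta+sv\in K\}$, which contains $0$. The function $\ell$
is concave and upper semicontinuous, hence continuous. We have $\ell(0)>1$.
Also $\ell(1)=0$, since $\la v,w\ra=0$ and $\zeta$ is the only maximizer of
$w$ on $K$. Thus $\ell(t)=1$ for exactly one $t$, and the system
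\[
\sigma(t\zeta+sv)=\sigma(t\zeta+(s-1)v)=1
\]
has exactly one solution $(t,s)\in[0,1]^2$. By uniqueness and compactness this
solution depends continuously on $w$. Set $\eta_v(w):=t\zeta+sv$. The estimate
follows from $1\le t+\sigma(v)$.\h

\section{Dynamics with the Same Optimal Solutions}

We first allow any number of targets and impose no regularity.

\begin{Theorem}\label{thm-all}{\bf (classification of dynamics with the same
solutions).} For two dynamics $F$ and $G$ the following are equivalent:

{\bf (i)} $\Sol_F(a)=\Sol_G(a)$ for all $n$ and all $a\in X^n$.

{\bf (ii)} $\Sol_F(a)\subset\Sol_G(a)$ for all $n$ and all $a\in X^n$.

{\bf (iii)} There are a decomposition $X=X_1\oplus\cdots\oplus X_m$ into
closed subspaces and numbers $c_1,\ldots,c_m>0$ such that for all $x_i\in X_i$
\begin{equation}\label{dec}
\rho_F\Big(\sum_{i=1}^mx_i\Big)=\sum_{i=1}^m\rho_F(x_i),\qquad
\rho_G\Big(\sum_{i=1}^mx_i\Big)=\sum_{i=1}^mc_i\rho_F(x_i).
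\end{equation}
\end{Theorem}
\pf Under (iii), problem \eqref{ft} splits into independent problems on the
subspaces $X_i$, which gives (i). Since (i) implies (ii), it remains to derive
(iii) from (ii).

Let $U$ be the dense set where both gauges are differentiable. Take finitely
many $w_i\in U$, and put $\xi_i:=\nabla\rho_F(w_i)$ and
$p_i:=\nabla\rho_G(w_i)$. Consider the tuple consisting of $t_i$ copies of
each $w_i$ and $k\ge1$ copies of the origin. By \eqref{opt} and (ii), the
inequality $\sigma_F(-\sum t_i\xi_i)\le k$ implies
$\sigma_G(-\sum t_ip_i)\le k$. Hence
\[
\sigma_G\Big(-\sum t_ip_i\Big)\le\sigma_F\Big(-\sum t_i\xi_i\Big)+1
\]
for all integers $t_i\ge0$. For real $t_i\ge0$, apply this to
$\lfloor Nt_i\rfloor$, divide by $N$, and let $N\to\infty$; the term $1$
disappears. Consequently $\|p\|\le C\|\xi\|$ for all $(\xi,p)$ in the closed
convex cone $\Lambda$ generated by the pairs
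$(\nabla\rho_F(w),\nabla\rho_G(w))$, $w\in U$.

We have $\rho_F(x)=\sup_{w\in U}\la\nabla\rho_F(w),x\ra$ on $U$, and so on
$X$; the same holds for $G$. Thus the gradients $\nabla\rho_F(w)$ have closed
convex hull $F^\circ$. By weak compactness, $\Lambda$ therefore projects onto
the whole first factor $X^*$. If $(\xi,p),(-\xi,q)\in\Lambda$, then
$(0,p+q)\in\Lambda$, and so $p=-q$. It follows that $\Lambda$ is the graph of
a bounded linear operator. Write it as $A^*$ with $A\colon X\to X$. The
supremum formulas now give $\rho_G(x)=\rho_F(Ax)$, and hence
\begin{equation}\label{Aw}
\la\nabla\rho_F(w),Aw\ra=\la\nabla\rho_G(w),w\ra=\rho_F(Aw),\quad w\in U.
\end{equation}
We claim that
\begin{equation}\label{Ax}
\partial\rho_F(x)\subset\partial\rho_F(Ax)\quad\mbox{for all }x\in X.
\end{equation}
Given $\xi\in\partial\rho_F(x)$, choose $w_k\in U$ with
$w_k=x-k^{-1}Ax+o(k^{-1})$. Monotonicity of $\partial\rho_F$ and \eqref{Aw}
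yield
\[
\la\xi,Ax\ra\ge\la\nabla\rho_F(w_k),Ax\ra+o(1)=\rho_F(Aw_k)+o(1).
\]
Passing to the limit and using \eqref{sub} proves \eqref{Ax}.

Next let $x_1,\ldots,x_m$ satisfy $Ax_i=c_ix_i$ with $0<c_1<\cdots<c_m$, and
put $y:=x_1+\cdots+x_{m-1}$. Take $t\in(0,1)$ and
$\xi\in\partial\rho_F(y+tx_m)$. Since $c_m^{-k}A^k(y+tx_m)\to tx_m$, iterating
\eqref{Ax} gives $\la\xi,x_m\ra=\rho_F(x_m)$. Therefore
\[
\rho_F(y+x_m)\ge\rho_F(y+tx_m)+(1-t)\rho_F(x_m).
\]
Letting $t\downarrow0$ and using induction, we obtain the first equality in
\eqref{dec} for these vectors. In particular, $A$ has only finitely many
positive eigenvalues $c_i$, since otherwise $X$ would contain a copy of
$\ell^1$.

Finally, let $x$ be a point of $F$ exposed by a functional $\xi$, normalized
by $\la\xi,x\ra=1$. By \eqref{Ax}, the point $Ax/\rho_G(x)\in F$ also
maximizes $\xi$, so $Ax=\rho_G(x)x$. Thus $\prod_i(A-c_iI)$ vanishes at all
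exposed points of $F$, and hence on $X$. It follows that $X$ is the direct sum
of the spaces $X_i:=\ker(A-c_iI)$. The second equality in \eqref{dec} follows
from $\rho_G=\rho_F\circ A$.\h

For norms, the subspaces in (iii) are $L$-summands in the sense of \cite{ae}.
If $\rho_F$ splits over two nonzero summands, then $F$ is neither smooth nor
strictly convex. So either property suffices for $F$ to be determined by all
the problems \eqref{ft} together. In general, however, no finite number of
targets will do.

\begin{Example}{\bf (a hexagon that needs unboundedly many targets).}
{\rm For $0<t<2$ define $F_t\subset\R^2$ by
\[
F_t^\circ=\{\xi\,|\;|\xi_1|\le1,\ |\xi_2|\le1,\ |\xi_1+\xi_2|\le t\}.
\]
A planar gauge that splits has a quadrilateral as its unit ball. Hence the
hexagon $F_t$ is determined by all the problems \eqref{ft} together.

The hexagons $F_t^\circ$ have the same six edge normals $\pm(1,0)$,
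$\pm(0,1)$, $\pm(1,1)$, and their vertices are $\pm(1,t-1)$, $\pm(t-1,1)$,
$\pm(1,-1)$. The support function of the sum in \eqref{opt} is linear between
consecutive normals. So \eqref{opt} amounts to six inequalities $k+lt\ge0$,
with integers $k,l$ that depend on $a$ but not on $t$. For given $n$, only
finitely many pairs $(k,l)$ occur. If $t$ is irrational, it follows that
$\Sol_{F_s}=\Sol_{F_t}$ on $X^n$ for all $s$ close to $t$. Thus no fixed
number of targets determines $F_t$.}
\end{Example}

The second obstruction applies to every dynamics.

\begin{Proposition}\label{lower}{\bf (asymmetry requires more targets).}
If $n<\alpha(F)+1$, then $n$ targets do not determine $F$.
\end{Proposition}
\pf Choose $w\in X$ and $b\in\R$ with $(n-1)\rho_F(-w)<b<\rho_F(w)$, and
define a dynamics $G$ by
$G^\circ=\{\xi\in F^\circ\,|\,\la\xi,w\ra\le b\}$. It is not a multiple of
$F$, because $\rho_G(w)<\rho_F(w)$ while $\rho_G(-w)=\rho_F(-w)$. If
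$\xi_1,\ldots,\xi_n\in F^\circ$ have sum zero, then
\[
\la\xi_i,w\ra=\sum_{k\ne i}\la\xi_k,-w\ra\le(n-1)\rho_F(-w)<b.
\]
Hence $F^\circ$ and $G^\circ$ contain the same zero-sum $n$-tuples and have
the same normal cones at their entries. By \eqref{sub} and \eqref{opt}, we get
$\Sol_F=\Sol_G$ on $X^n$.\h

\section{The Least Number of Targets: Dimension Three and Higher}

For the next three lemmas we fix a regular dynamics $F$, an integer $n\ge3$,
and a dynamics $G$ such that
\begin{equation}\label{inc}
\Sol_F(a)\subset\Sol_G(a)\quad\mbox{for all }a\in X^n.
\end{equation}
Our aim is to show that $\rho_G$ is a multiple of $\rho$. We replace $\rho_G$
by $\rho+\rho_G$, which preserves \eqref{inc} and does not affect this aim.
Define
\[
\Phi(\xi):=\partial\rho_G(u(\xi)),\quad\xi\in S,
\]
and let $D\subset S$ be the dense set where $\Phi$ is single-valued. This
mapping has the following properties.\medskip

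{\bf (P1)} If $\xi_1,\ldots,\xi_n\in S$ have sum zero, then
$0\in\Phi(\xi_1)+\cdots+\Phi(\xi_n)$.

{\bf (P2)} $\Phi$ is bounded, and its graph is sequentially closed in the
norm$\,\times\,$weak topology.

{\bf (P3)} If $\ph$ is continuous on an open set $V\subset S$ and
$\ph(\xi)\in\Phi(\xi)$ on a dense subset of $V$, then $\Phi(\xi)=\{\ph(\xi)\}$
on $V$.

{\bf (P4)} If $\xi\ne\eta$, $p\in\Phi(\xi)$, and $q\in\Phi(\eta)$, then
$\la p-q,u(\xi)\ra>0>\la p-q,u(\eta)\ra$.\medskip

Here (P1) is \eqref{inc} for $a_i=u(\xi_i)$, and (P2) follows from
\eqref{sub}. In (P3), the map $\ph\circ j$ is a continuous selection of
$\partial\rho_G$ on $j^{-1}(V)$ by (P2). The inequalities in (P4) follow from
\eqref{sub}; they are strict because of the added summand $\rho$.

By a {\em homothety} we mean a map $\xi\mapsto\lambda\xi+c$ with
$\lambda\in\R$ and $c\in X^*$. Two homotheties that agree at two points
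coincide. Let $O\subset S$ be the open set of points near which $\Phi$ is
single-valued and equal to a homothety. Then $\Phi$ is a single homothety on
each component of $O$, and
\begin{equation}\label{OS}
O=S\ \Longrightarrow\ G\mbox{ is a multiple of }F.
\end{equation}
Indeed, if $\Phi(\xi)=\lambda\xi+c$ on $S$, then $c=0$ by (P1) and
$0\in S_n$. Hence $\rho_G(u(\xi))=\la\lambda\xi,u(\xi)\ra=\lambda$ for all
$\xi\in S$.

\begin{Lemma}\label{exch}{\bf (exchange of targets).}
Let $2\le k<n$, and let $\xi_1,\ldots,\xi_k\in S$ and
$\eta_1,\ldots,\eta_k\in S$ have the same sum $s\in-S_{n-k}$. If the pairs
$\xi_1,\xi_2$ and $\eta_1,\eta_2$ are transversal, then the sets
$\sum_i\Phi(\xi_i)$ and $\sum_i\Phi(\eta_i)$ intersect.
\end{Lemma}
\pf Write $-s=\zeta_1+\cdots+\zeta_{n-k}$ with $\zeta_i\in S$, and choose
$\zeta_i^m\in D$ converging to $\zeta_i$. Since addition is open at
transversal pairs, there are $\xi_i^m\to\xi_i$ and $\eta_i^m\to\eta_i$ in $S$
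with $\sum_i\xi_i^m=\sum_i\eta_i^m=-\sum_i\zeta_i^m$. By (P1), the point
$-\sum_i\Phi(\zeta_i^m)$ belongs to both $\sum_i\Phi(\xi_i^m)$ and
$\sum_i\Phi(\eta_i^m)$. Pass to weakly convergent subsequences of all the
summands and apply (P2).\h

The next lemma is the core of the argument. By (P4), the image of a short
chord is almost tangent to $S$ at the place where the chord lies. Exchanging
targets moves the chord to other places on $S$ without changing its image.
This produces enough tangency conditions to make the image almost parallel to
the chord. We use the notation
\[
\kappa(\xi):=\sigma(-\xi)\in[1/\alpha(F),\alpha(F)],\quad\xi\in S.
\]

\begin{Lemma}\label{local}{\bf (local rigidity).}
Let $\dim X\ge3$, and let $\oxi\in S$ satisfy $\kappa(\oxi)<n-1$. If $n=3$,
assume also that $\kappa(\oxi)>1/2$. Then $\oxi\in O$.
\end{Lemma}
\pf Put $g(\xi,\eta):=\sigma(-\xi-\eta)-(n-2)$. If $n=3$, then
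$g(\oxi,\oxi)>0$, and in particular $-\oxi-K\ne K$. So in all cases
Lemma~\ref{sums}(i) gives $\bar\eta\in S$ with $g(\oxi,\bar\eta)<0$. After a
small change of $\bar\eta$, the vectors $w_0:=u(\oxi)$ and $w_1:=u(\bar\eta)$
are independent. Let $w_t:=(1-t)w_0+tw_1$. If $n=3$, fix $\tau\in(0,1)$ with
$g(\oxi,j(w_\tau))>0$. If $n\ge4$, put $\tau:=1$.

Since $\dim X\ge3$, there is a unit vector $e\in X^*$ annihilating $w_0$ and
$w_1$. Fix $z\in X$ with $\la e,z\ra=1$. When $\la v,z\ra\ne0$, set
\[
\hat v:=v/\la v,z\ra,\qquad P_vy:=y-\la\hat v,y\ra z\in v^\perp.
\]
For $0<r<1$ let $Q_r$ be the open cone of those $v$ for which
$\|\hat v-e\|<r$.\medskip

{\em Step 1: short chords have almost parallel images.} We show that, for some
$r>0$ and some function $\ve$ with $\ve(t)\to0$ as $t\downarrow0$,
\begin{equation}\label{par}
\|v'-\la v',z\ra\hat v\|\le\ve(\|v\|)\,\|v'\|,\quad\mbox{where }\;
v':=\Phi(\xi+v)-\Phi(\xi),
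\end{equation}
whenever $\xi,\xi+v\in D$, $\|\xi-\oxi\|<r$, $\|v\|<r$, and $v\in Q_r$. Below,
$o(1)$ denotes quantities that tend to zero with $\|v\|$, uniformly in all the
other variables.

By (P4) we have $\la v',u(\xi+v)\ra\ge0\ge\la v',u(\xi)\ra$, and the same
inequalities hold with $v$ in place of $v'$. Uniform continuity of $u$ gives
$\la v',u(\xi)\ra=o(1)\|v'\|$ and $\la\hat v,u(\xi)\ra=o(1)$. Thus
$y_0:=P_vu(\xi)$ satisfies
\begin{equation}\label{y0}
\la v',y_0\ra=o(1)\|v'\|.
\end{equation}
Given $y\in X$ with $\|y\|\le r$, put $y_1:=P_v(w_1+y)$ and
$y_t:=(1-t)y_0+ty_1\in v^\perp$. As $r\downarrow0$, we have $y_t\to w_t$ and,
by Lemma~\ref{chord}, $\eta_v(y_t)\to j(w_t)$, uniformly in $t,\xi,v,y$. We
can therefore fix $r$ so small that the following always hold:
\begin{itemize}
\item $g(\xi,\eta_v(y_1))<0$;
\item $g(\xi,\eta_v(y_\tau))>0$ if $n=3$;
\item the pairs $\xi,\,\eta_v(y_t)$ and $\xi+v,\,\eta_v(y_t)-v$ are
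transversal for all $t\in[\tau,1]$.
\end{itemize}
Then there is $t\in[\tau,1]$ such that $\eta:=\eta_v(y_t)$ satisfies
$\xi+\eta\in-S_{n-2}$. For $n=3$ this is the intermediate value theorem. For
$n\ge4$ it holds with $t=1$ by Lemma~\ref{sums}(ii).

Lemma~\ref{exch} now gives $v'\in\Phi(\eta)-\Phi(\eta-v)$, and so
$\la v',u(\eta)\ra\ge0\ge\la v',u(\eta-v)\ra$ by (P4). Both normals here equal
$y_t/\rho(y_t)+o(1)$, by Lemma~\ref{chord} and uniform continuity of $u$.
Hence $\la v',y_t\ra=o(1)\|v'\|$. Together with \eqref{y0} and $t\ge\tau$,
this yields $\la v',P_v(w_1+y)\ra=o(1)\|v'\|$. Subtracting the same relation
for $y=0$, we get
\[
\big\la v'-\la v',z\ra\hat v,\,y\big\ra=\la v',P_vy\ra=o(1)\|v'\|
\quad\mbox{for all }\|y\|\le r,
\]
which is \eqref{par}.\medskip

{\em Step 2: $\Phi$ is continuous near $\oxi$.} The vector $e$ is tangent to
$S$ at $\oxi$. Choose an open neighborhood $V\subset S$ of $\oxi$, of diameter
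less than $r$, all of whose tangent hyperplanes meet $Q_r$. Let $\xi\in V$,
and let $\xi_k,\tilde\xi_k\in D$ converge to $\xi$. Choose $t_k\downarrow0$
with $\|\xi_k-\xi\|+\|\tilde\xi_k-\xi\|=o(t_k)$. Given a tangent vector
$v\in Q_r$ at $\xi$, pick $\zeta_k\in D$ with $\zeta_k=\xi+t_kv+o(t_k)$. Apply
\eqref{par} to the chords from $\xi_k$ and from $\tilde\xi_k$ to $\zeta_k$.
Since $\Phi$ is bounded, the distance from $\Phi(\xi_k)-\Phi(\tilde\xi_k)$ to
the line $\R v$ tends to zero. There are two independent choices of $v$, and
therefore $\|\Phi(\xi_k)-\Phi(\tilde\xi_k)\|\to0$.

Thus $\Phi|_{D\cap V}$ extends continuously to $V$. By (P3), $\Phi$ is
single-valued and continuous on $V$. In particular $V\subset D$.\medskip

{\em Step 3: chords have exactly parallel images.} Let
$\gamma\colon[0,1]\to V$ be a $C^1$ arc whose tangent vectors lie in $Q_r$.
Its sufficiently short chords $v$ lie in $Q_r$, and for them (P4) and
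\eqref{par} give $0<\|v'\|\le4|\la v',z\ra|$. So the continuous function
$\la\Phi(\gamma(\cdot)),z\ra$ is locally injective, hence monotone, and
$\Phi\circ\gamma$ has finite length. Suppose that $\la\gamma(\cdot),w\ra$ is
constant for some $w\in X$. Then \eqref{par} gives
$|\la v',w\ra|\le\ve(\|v\|)\|v'\|\|w\|$ for the short chords of $\gamma$.
Summing over finer and finer partitions, we obtain
\begin{equation}\label{plane}
\la\Phi(\gamma(1))-\Phi(\gamma(0)),w\ra=0.
\end{equation}

Choose $b_1,b_2\in X^*$, not tangent to $S$ at $\oxi$, such that $e,b_1,b_2$
are independent. Near $\oxi$, the hypersurface $S$ is a $C^1$ graph in the
direction $b_i$ over its tangent hyperplane. Let $V'\subset V$ be a
sufficiently small neighborhood of $\oxi$, and let $r'<r$ be sufficiently
small. If $\xi,\eta\in V'$ and $\eta-\xi\in Q_{r'}$, then lifting a segment to
this graph joins $\xi$ to $\eta$ by an arc as above. This arc lies in the
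plane $\xi+\mathrm{span}\{\eta-\xi,b_i\}$. By \eqref{plane},
\begin{equation}\label{exact}
\Phi(\eta)-\Phi(\xi)\in\mathrm{span}\{\eta-\xi,b_1\}\cap
\mathrm{span}\{\eta-\xi,b_2\}=\R(\eta-\xi).
\end{equation}

{\em Step 4: conclusion.} Take distinct points
$\eta_1,\eta_2\in V'\setminus\{\oxi\}$ on a short $C^1$ arc that leaves $\oxi$
in the direction $e$. For all $\xi\in S$ close to $\oxi$, the three sides of
the triangle $\xi\eta_1\eta_2$ lie in $Q_{r'}$. This triangle is nondegenerate
because $K$ is strictly convex. By \eqref{exact}, $\Phi$ multiplies each side
by a scalar, and the three scalars agree because the image triangle closes up.
Their common value $\lambda$ is determined by $\eta_1$ and $\eta_2$. Hence
$\Phi(\xi)=\Phi(\eta_1)+\lambda(\xi-\eta_1)$ near $\oxi$.\h

When $n>\alpha(F)+1$, Lemma~\ref{local} applies at every point of $S$. The
case of equality needs a separate argument.

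\begin{Lemma}\label{border}{\bf (the borderline case).}
If $\dim X\ge3$ and $n=\alpha(F)+1$, then $O=S$.
\end{Lemma}
\pf Let $Z:=\{\xi\in S\,|\,\kappa(\xi)=n-1\}$. For $\xi\in Z$ put
$\xi^*:=-\xi/(n-1)$, which belongs to $S\setminus Z$. The inequality
$\sigma(-\,\cdot)\le(n-1)\sigma(\cdot)$ is an equality at $\xi$, and
differentiating gives
\begin{equation}\label{anti}
u(\xi^*)=-(n-1)u(\xi),\quad\xi\in Z.
\end{equation}

{\em Step 1: $S\setminus Z\subset O$.} By Lemma~\ref{local} we need only
consider $n=3$ and points $\oxi$ with $\kappa(\oxi)=1/2$. Put
$\tilde K:=-\oxi-K$. The difference of the support functions of $K$ and
$\tilde K$ is the odd function
\[
f(w):=\rho(w)-\rho(-w)+\la\oxi,w\ra.
\]
Call $\oxi$ {\em exceptional} if $j(w)+j(-w)=-\oxi$ for every $w\ne0$ with
$f(w)=0$. By the Borsuk-Ulam theorem, two continuous odd functions on a
two-dimensional sphere have a common zero. So at most one point is
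exceptional.

Suppose that $\oxi$ is not exceptional, and take $w\ne0$ with $f(w)=0$ and
$j(w)\ne-\oxi-j(-w)$. Let $\eta$ maximize $w$ on $K\cap\tilde K$, and put
$\zeta:=-\oxi-\eta\in K$. Since $-\oxi/2$ is interior to both sets,
\[
w=w'+w''\quad\mbox{with}\quad w'\in N(\eta;K),\quad
w''\in N(\eta;\tilde K)=-N(\zeta;K).
\]
If $w'$ and $w''$ were dependent, one of them would be a positive multiple of
$w$. Then $\eta$ would maximize $w$ on one of the sets $K$, $\tilde K$, and
hence on both because $f(w)=0$. This would give $j(w)=\eta=-\oxi-j(-w)$, a
contradiction. Thus $\eta,\zeta$ is a transversal pair in $S$.

Neither of these points equals $\oxi$, since the pair $\oxi,-2\oxi$ is not
transversal by \eqref{anti}. Strict convexity of $K$ now yields
\[
\kappa(\eta)=\sigma(\oxi+\zeta)<2,\qquad
1=\sigma(-\oxi-\eta)<\tfrac12+\kappa(\eta),
\]
and likewise for $\zeta$. By Lemma~\ref{local}, $\Phi$ is a homothety with
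coefficients $\lambda_1,c_1$ near $\eta$, and one with coefficients
$\lambda_2,c_2$ near $\zeta$. For $\xi\in D$ close to $\oxi$, there are
infinitely many pairs $\eta',\zeta'\in S$ close to $\eta,\zeta$ with
$\eta'+\zeta'=-\xi$. For each of them (P1) gives
\[
\Phi(\xi)=\lambda_2\xi+(\lambda_2-\lambda_1)\eta'-c_1-c_2.
\]
Hence $\lambda_1=\lambda_2$, and $\oxi\in O$ by (P3). The exceptional point,
if there is one, now has a connected punctured neighborhood in $O$. It too
belongs to $O$ by (P3).\medskip

{\em Step 2: $Z\subset O$.} Since $-K\subset(n-1)K$, condition \eqref{opt}
shows that $0\in\Sol_F(x,0,\ldots,0)$ for every $x$. By \eqref{inc} the origin
is also optimal for $G$. Comparing its cost with that of $x$ gives
\begin{equation}\label{Gasym}
\rho_G(x)\le(n-1)\rho_G(-x),\quad x\in X.
\end{equation}
Let $\xi\in Z$ and $w:=u(\xi)$. By Step~1 and \eqref{anti}, $\rho_G$ is
differentiable at $-w$ with gradient $\Phi(\xi^*)$. Applying (P1) to
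$\xi,\xi^*,\ldots,\xi^*$, we get $-(n-1)\Phi(\xi^*)\in\partial\rho_G(w)$.
Pairing with $w$ shows that \eqref{Gasym} is an equality at $w$. Thus $\rho_G$
is touched from above at $w$ by a function differentiable there, and so
\[
\Phi(\xi)=\{-(n-1)\Phi(\xi^*)\},\quad\xi\in Z.
\]
Consequently each point of $Z$ has a neighborhood $V\subset S$, homeomorphic
to an open ball, such that $\Phi$ equals a homothety $\ph$ on $V\cap Z$.

On each component $W$ of $V\setminus Z$, the map $\Phi$ equals a homothety
$\ph_W$. The boundary of $W$ in $V$ is a nonempty subset of $Z$, and
$\ph_W=\ph$ on it by (P2). If every such boundary contains two points, then
$\Phi=\ph$ on $V$. If the boundary of some $W$ is a single point $\zeta$, then
$W$ is open and closed in the connected set $V\setminus\{\zeta\}$. In that
case $W=V\setminus\{\zeta\}$ and $\Phi=\ph_W$ on $V$. In both cases
$V\subset O$.\h

\begin{Theorem}\label{thm-main}{\bf (the least number of targets).}
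Let $\dim X\ge3$, and let $F$ be a regular dynamics. Then $n$ targets
determine $F$ if and only if $n\ge\max\{3,\alpha(F)+1\}$. For such $n$, the
inclusion \eqref{inc} alone implies that $G$ is a positive multiple of $F$.
\end{Theorem}
\pf Sufficiency follows from \eqref{OS} and Lemmas~\ref{local}
and~\ref{border}. Necessity follows from Proposition~\ref{lower}, except when
$n=2$ and $\alpha(F)=1$. In that case $\rho$ is a strictly convex norm, and so
is $\rho+|\la\xi,\cdot\ra|$ for any $\xi\ne0$. These two norms are not
proportional, but for both the solution set of \eqref{ft} is the segment
$[a_1,a_2]$.\h

\begin{Example}{\bf (motion in a constant current).}
{\rm Let $F$ be the ball of radius one centered at $b$ in a Hilbert space of
dimension at least three, where $\|b\|<1$. Then
$\sigma(\xi)=\|\xi\|+\la\xi,b\ra$ and $\alpha(F)=(1+\|b\|)/(1-\|b\|)$. Three
targets determine $F$ exactly when $\|b\|\le1/3$. For stronger currents the
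least number is $\lceil2/(1-\|b\|)\rceil$.}
\end{Example}

Call a norm regular if its unit ball is regular. For such norms we obtain the
answer to the inverse problem of \cite{laut,lo} in all dimensions greater than
two.

\begin{Corollary}{\bf (inverse problem for shortest networks).}
Let $\dim X\ge3$, and let the norm of $X$ be regular. If every shortest
network joining three points of $X$ is also shortest for a second, equivalent
norm, then the two norms are proportional.
\end{Corollary}
\pf The star that joins a point $x$ to three distinct points is a shortest
network if and only if $x$ solves \eqref{ft}. For a triple with a repeated
point, that point is the only solution in every norm. Hence \eqref{inc} holds
with $n=3$, and Theorem~\ref{thm-main} applies with $\alpha(F)=1$.\h

For a strictly convex norm, three points $a,b,c$ have a unique
Fermat-Torricelli point $m(a,b,c)$. The operation $m$ determines the affine
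structure as well as the norm.

\begin{Corollary}{\bf (maps that preserve Fermat-Torricelli points).}
Let $X$ and $Y$ be finite-dimensional spaces with smooth, strictly convex
norms, and let $\dim X\ge3$. If a bijection $f\colon X\to Y$ satisfies
$f(m(a,b,c))=m(f(a),f(b),f(c))$ for all $a,b,c\in X$, then $f$ is a positive
multiple of an affine isometry.
\end{Corollary}
\pf In $X$, and hence in $Y$, the point $m(a,b,c)$ can differ from $a$, $b$,
and $c$. So $\dim Y\ge2$. By \eqref{opt} and Lemma~\ref{sums}(ii), two points
$a,a'\ne x$ of either space lie on the same ray from $x$ if and only if
$m(a,b,c)=m(a',b,c)=x$ for some $b,c\ne x$. Therefore $f$ and $f^{-1}$
preserve collinearity, and $f$ is affine by the fundamental theorem of affine
geometry. Apply Theorem~\ref{thm-main} to the norm pulled back from $Y$ by the
linear part of $f$.\h

\section{The Least Number of Targets: The Planar Case}

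In the plane, a strictly convex curve has at most two chords with a given
nonzero vector, so chords cannot be moved continuously as in
Lemma~\ref{local}. The answer is indeed different. The four-point part of
assertion (ii) below reflects the known fact that the classical solution for
four points is valid in every normed plane \cite{msw,pl}.

\begin{Theorem}\label{thm-plane}{\bf (five targets in the plane).}
Let $\dim X=2$, and let $F$ be a regular dynamics.

{\bf (i)} If $n\ge5$ and $n>\alpha(F)+1$, then \eqref{inc} implies that $G$ is
a positive multiple of $F$.

{\bf (ii)} If $F=-F$, then there is a regular dynamics $G=-G$, not a multiple
of $F$, such that $\Sol_G=\Sol_F$ on $X^n$ for all $n\le4$.

\noindent In particular, $n$ targets determine a smooth, strictly convex
planar norm if and only if $n\ge5$.
\end{Theorem}
\pf To prove (i) we use the mapping $\Phi$ of Section~4. Properties
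(P1)--(P4), implication \eqref{OS}, and Lemma~\ref{exch} hold in the plane,
and now $S\setminus D$ is countable.

Fix $\oxi\in S$. Two applications of Lemma~\ref{sums}(i) give
$\eta_1,\eta_2\in S$ with $\sigma(-\oxi-\eta_1-\eta_2)<n-3$. After a small
change this pair is transversal. Then addition has a $C^1$ local inverse
$s\mapsto(\eta_1(s),\eta_2(s))$ near $\bar s:=\eta_1+\eta_2$. The map
\[
H(s):=\Phi(\eta_1(s))+\Phi(\eta_2(s))
\]
is single-valued outside countably many $C^1$ arcs, and it is bounded and
measurable. Since $S_{n-3}=(n-3)K$, Lemma~\ref{exch} with $k=3$ gives
\[
H(s+\xi-\zeta)-H(s)=\Phi(\xi)-\Phi(\zeta)
\]
for all $\xi,\zeta\in D$ near $\oxi$ and almost all $s$ near $\bar s$.
Convolving $H$ with a smooth probability density of small support, we obtain a
smooth map $\tilde H$ such that
\[
\tilde H(\bar s+\xi-\zeta)-\tilde H(\bar s)=\Phi(\xi)-\Phi(\zeta).
\]
By (P3), $\Phi$ is single-valued and of class $C^1$ near $\oxi$. Put
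$L:=\nabla\tilde H(\bar s)$. Differentiating at $\xi=\zeta$ shows that the
derivative of $\Phi$ along a tangent vector $v$ at $\zeta$ is $Lv$. By (P4),
the function $\la\Phi(\cdot),u(\zeta)\ra$ is maximal at $\zeta$, so $Lv$ is
parallel to $v$. As $\zeta$ varies, $v$ takes infinitely many directions.
Hence $L$ is a multiple of the identity, and $\oxi\in O$. Assertion (i) now
follows from \eqref{OS}.\medskip

To prove (ii), we first describe the short zero-sum tuples in the symmetric
curve $S$. For $s\ne0$, the set $S\cap(s-S)=S\cap(S+s)$ has at most two
points. Hence $s$ has at most one representation as a sum of two points of
$S$, up to order. It follows that the zero-sum quadruples are exactly the
unions of two antipodal pairs. Together with Lemma~\ref{sums}(ii), it also
follows that each point of $S$ belongs to exactly one zero-sum triple.

Orient $S$ counterclockwise, and let $R\xi$ be the unique point of $S$ with
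$R\xi-\xi\in S$ and $\det(\xi,R\xi)>0$. The map $R$ is continuous, and the
definition gives $R^2\xi=R\xi-\xi$ and $R^3\xi=-\xi$. Thus $R$ is a
homeomorphism of order six. It has no fixed points and so preserves the
orientation. The zero-sum triples are the triples $\xi,R^2\xi,R^4\xi$.

Choose a continuous nonconstant function $\lambda\colon S\to(0,\infty)$ with
$\lambda\circ R=\lambda$. For example, add to the constant $1$ the six
$R$-translates of a narrow nonnegative bump. Integrating counterclockwise
along $S$, define
\[
\Psi_t(\xi):=\frac12\int_{-\xi}^{\xi}\lambda_t(\eta)\,d\eta,\qquad
\lambda_t:=1-t+t\lambda,\quad t\in[0,1].
\]
Since $\lambda_t$ is even, $\Psi_t$ is odd and $d\Psi_t=\lambda_t\,d\xi$. Thus
$\Psi_t(S)$ is a closed symmetric $C^1$ curve whose oriented tangent at
$\Psi_t(\xi)$ is that of $S$ at $\xi$. This tangent makes one strictly
monotone turn, so the curve bounds a smooth, strictly convex body. Write this
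body as $G_t^\circ$. Then $G_t$ is a regular symmetric dynamics with
$\nabla\rho_{G_t}=\Psi_t\circ j$. We have $G_0=F$, while $G_1$ is not a
multiple of $F$ because $\lambda$ is not constant.

In the sense of Stieltjes integrals,
\[
d\big(\Psi_t(\xi)+\Psi_t(R^2\xi)+\Psi_t(R^4\xi)\big)
=\lambda_t(\xi)\,d\big(\xi+R^2\xi+R^4\xi\big)=0.
\]
The sum on the left is therefore constant, and being odd it vanishes. The
description of zero-sum tuples applies to $\Psi_t(S)$ as well. Hence a tuple
of at most four points of $S$ has sum zero if and only if its image under
$\Psi_t$ does.

Now let $a$ have $k$ zero entries and $m$ nonzero entries $a_1,\ldots,a_m$,
where $k+m\le4$. Put $\xi_i:=j(a_i)$. By \eqref{opt}, we have
$0\in\Sol_{G_t}(a)$ if and only if
\[
\beta(t):=\sigma_{G_t}\Big(\sum_{i=1}^m\Psi_t(\xi_i)\Big)\le k.
\]
If $k\ge m$, this holds for all $t$. Otherwise $k$ is $0$ or $1$. The equality
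$\beta(t)=k$ then says that $\xi_1,\ldots,\xi_m$ have sum zero or,
respectively, can be completed to a zero-sum tuple by one more point of $S$.
Neither statement depends on $t$. Since $\beta$ is continuous, the inequality
$\beta(t)\le k$ does not depend on $t$ either. This proves (ii) with
$G:=G_1$.\h

For nonsymmetric regular dynamics in the plane, Proposition~\ref{lower} and
Theorem~\ref{thm-plane} leave undecided only the values of $n$ with
$\alpha(F)+1\le n\le4$ or $n=\alpha(F)+1$. We have not settled these cases.

\end{document}
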